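\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\w}{\mathbf{w}}
\title{Efficiency analysis of pairwise comparison matrices
with an arbitrary pattern of perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A weight vector is efficient for a pairwise comparison matrix if the
approximation of an entry cannot be improved without worsening that of
another. The principal right eigenvector is known to be efficient if a
consistent matrix is perturbed in one or two comparisons, or in a single row
and column. We determine all patterns of perturbations with this property.
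Efficiency holds for all values of the perturbed entries if and only if their
positions form a disjoint union of stars. More generally, we give a necessary
and sufficient condition when the direction of each perturbation is also
prescribed. For every disconnected forest of positions, we find the exact set
of Perron eigenvalues at which inefficiency is possible; it is bounded away
from the consistent value. Every remaining set of positions allows
inefficiency at arbitrarily small inconsistency.
\end{abstract}

\section{Introduction}

The weights of criteria or alternatives in a decision problem are often
estimated from judgments on their ratios. These judgments form a
\emph{pairwise comparison matrix} (PCM), a positive $n\times n$ matrix
$\A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. It is \emph{consistent} if
$a_{ij}=p_i/p_j$ for some positive $p_1,\dots,p_n$. Saaty's eigenvector method
\cite{Saaty} takes as weights the principal right eigenvector, that is, the
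positive solution of $\A\w=\lambda\w$. We call it \emph{the eigenvector} of
$\A$. The Perron eigenvalue satisfies $\lambda\ge n$, with equality exactly in
the consistent case \cite{Saaty}, so $\lambda-n$ measures inconsistency.
Throughout, $V=\{1,\dots,n\}$ and $n\ge4$.

\begin{definition}
A positive vector $\w$ is \emph{efficient} for $\A$ if there is no positive
$\w'$ with $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, at least one
of these inequalities being strict. Otherwise it is \emph{inefficient}.
\end{definition}

Blanquero, Carrizosa and Conde found the following test.

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector $\w$ is efficient if and only if the digraph on $V$ with arc
set $\{(i,j): i\ne j,\ w_i/w_j\ge a_{ij}\}$ is strongly connected.
\end{theorem}

Equivalently, $\w$ is inefficient if and only if $V$ can be partitioned into
nonempty sets $S$ and $T$ such that
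\begin{equation}\label{eq:cut}
a_{ij}w_j>w_i\qquad\text{for all } i\in S,\ j\in T.
\end{equation}
We call such a pair $(S,T)$ a \emph{cut}.

\begin{example}\label{ex:1}
Consider
\[
\A=\begin{pmatrix}
1&1/2&1&1&1\\ 2&1&6&1&1\\ 1&1/6&1&3&1\\ 1&1&1/3&1&1\\ 1&1&1&1&1
\end{pmatrix},\qquad
\w\approx\begin{pmatrix}0.824\\2.025\\1.013\\0.882\\1\end{pmatrix},\qquad
\lambda\approx5.745 .
\]
Here $(\{1\},\{2,3,4,5\})$ is a cut. The eigenvector is inefficient, although
only three comparisons differ from those of the all-ones matrix.
\end{example}

\'Abele-Nagy and Boz\'oki \cite{AB} proved that the eigenvector is efficient
if one comparison of a consistent PCM is perturbed, which also settles the
case $n=3$. With Reb\'ak \cite{ABR}, they extended this to two comparisons.
Furtado and Johnson allowed a whole row and column to change.

\begin{theorem}[{\cite[Theorem 25]{FJperron}}]\label{thm:FJ}
If a PCM of order $n$ has a consistent principal submatrix of order $n-1$,
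then its eigenvector is efficient.
\end{theorem}

Three perturbed comparisons were studied by Fernandes and Furtado \cite{FF},
Fernandes and Palheira \cite{FP}, and Furtado and Johnson
\cite{FJblock,FJhull}. When the three positions form a triangle or a path,
inefficiency can occur, and these works give inequalities among the
perturbation factors that exclude it. Fernandes \cite{Fer} reports further
work on four perturbed entries. On the negative side, Boz\'oki \cite{Boz}
obtained inefficiency at arbitrarily small inconsistency by perturbing a cycle
of $n-1$ comparisons. See \cite{BC} for a recent survey. These results concern
particular configurations, and they suggest a general question.

\medskip\noindent
\textbf{Question.} Which patterns of perturbations guarantee that the
eigenvector is efficient? For the other patterns, how much inconsistency does
inefficiency require?
\medskip

Theorem \ref{thm:main} answers the first part for every pattern of positions
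and directions. Corollary \ref{cor:star}, its version without directions,
contains the theorems of \cite{AB,ABR} and Theorem \ref{thm:FJ}, and cannot be
extended to any further set of positions. Theorem \ref{thm:level} answers the
second part for every set of positions. Besides Perron--Frobenius theory and
the facts on $\lambda$ above, the proofs rely only on Theorems \ref{thm:BCC}
and \ref{thm:FJ}.

\section{Pairwise comparison matrices perturbed along a graph}

An \emph{oriented graph} is a digraph without loops or pairs of opposite arcs.
Its leaves (nodes of degree one), neighbours and components are those of the
underlying graph. A \emph{star} is a tree with a node adjacent to all its
other nodes. A \emph{star forest} is a graph whose components are stars,
isolated nodes included.

\begin{definition}
Let $H$ be a graph and $D$ an oriented graph on $V$. Consider a PCM
$\A=[\delta_{ij}p_i/p_j]$, where $p_i>0$ and $\delta_{ji}=1/\delta_{ij}$. It is
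\emph{$H$-perturbed} if $\delta_{ij}\ne1$ only when $ij$ is an edge of $H$. It
is \emph{$D$-perturbed} if $\delta_{ij}>1$ only when $i\to j$ is an arc of $D$.
\end{definition}

Replacing $a_{ij}$ by $\delta_{ij}$ and $w_i$ by $w_i/p_i$ preserves the
eigenvector equation and \eqref{eq:cut}. We therefore assume $p_i=1$ for all
$i$. Let $D(\A)$ be the oriented graph with an arc $i\to j$ whenever
$a_{ij}>1$.

\begin{remark}\label{rem:open}
The inequalities \eqref{eq:cut} are strict, and the normalized eigenvector
depends continuously on $\A$. So if some $D$-perturbed PCM has an inefficient
eigenvector, then there is such a PCM with $D(\A)=D$.
\end{remark}

For a positive vector $\w$ and $U\subseteq V$, put
\[
y_i=w_i-1,\qquad y(U)=\sum_{i\in U}y_i,\qquad f_{ij}=(a_{ij}-1)w_j .
\]
Thus $f_{ij}>0$ if $i\to j$ in $D(\A)$, $f_{ij}<0$ if $j\to i$, and $f_{ij}=0$
otherwise. If $\sum_i w_i=\lambda+\eta$, then $\A\w=\lambda\w$ is equivalent to
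\begin{equation}\label{eq:eig}
\lambda y_i=\eta+\sum_{j}f_{ij}\qquad(i\in V).
\end{equation}
\emph{Unless stated otherwise, the eigenvector is normalized by
$\sum_iw_i=\lambda$, so that $\eta=0$ in \eqref{eq:eig}.} In any
normalization, a cut $(S,T)$ satisfies, for $i\in S$ and $j\in T$,
\begin{gather}
f_{ij}>y_i-y_j,\qquad f_{ji}<y_j-y_i,\label{eq:f}\\
y_i<y_j\quad\text{unless } i\to j \text{ in } D(\A).\label{eq:order}
\end{gather}

We shall need a family of matrices with an explicit eigenvector. In a rooted
tree, the \emph{depth} of a node is its distance from the root, $C(k)$ is the
set of children of $k$, and $n_k$ is the number of descendants of $k$,
including $k$. For a parameter $\eta$, define, starting from the leaves,
\begin{equation}\label{eq:g}
g_k=\eta+\sum_{l\in C(k)}\frac{g_l}{1-g_l}
\qquad(k\text{ of depth at least }2).
\end{equation}

\begin{lemma}\label{lem:build}
Let $K$ be a tree on $m$ nodes of $V$, rooted at $v$. Let $\lambda>0$,
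$0<\xi<1$ and $\eta\in\mathbb R$, with $\eta\ge0$ if $m<n$. Suppose that
numbers $z_j>-1$, $j\in C(v)$, satisfy
\begin{gather}
(\lambda+\xi-1)z_j=\eta+\sum_{k\in C(j)}\frac{g_k}{1+z_j-g_k},\label{eq:b1}\\
\sum_{j\in C(v)}z_j=\eta+\lambda\xi,\qquad
\lambda-n=(\lambda-1)\xi+\frac{(n-m)\eta}{\lambda},\label{eq:b2}
\end{gather}
and that all denominators in \eqref{eq:g} and \eqref{eq:b1} are positive. Put
$w_v=1-\xi$, $w_j=1+z_j$ for $j\in C(v)$, $w_k=1$ on the rest of $K$, and
$w_i=1+\eta/\lambda$ outside $K$. Let $\A$ be the PCM with
\[
a_{jv}=1+z_j\quad(j\in C(v)),\qquad
a_{kp}=1-g_k/w_p\quad(k\in C(p),\ p\ne v),
\]
and with entries $1$ off the edges of $K$. Then $\A$ has Perron eigenvalue
$\lambda$ and eigenvector $\w$, and $\w$ is inefficient.
\end{lemma}

\begin{proof}
Both $\A$ and $\w$ are positive, and \eqref{eq:b2} gives
$\sum_iw_i=\lambda+\eta$. We have
\[
f_{jv}=(1-\xi)z_j,\qquad f_{vj}=-z_j,\qquad f_{kp}=-g_k,\qquad
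f_{pk}=\frac{g_k}{w_p-g_k}.
\]
Hence \eqref{eq:eig} holds at $v$ by \eqref{eq:b2}, at depth one by
\eqref{eq:b1}, at greater depth by \eqref{eq:g}, and trivially outside $K$.
Finally, $a_{vi}w_i\ge1>w_v$ for all $i\neq v$, so
$(\{v\},V\setminus\{v\})$ is a cut.
\end{proof}

\section{Efficiency of the principal right eigenvector for a given pattern}

In Lemmas \ref{lem:avg}--\ref{lem:conn}, $\w$ is the eigenvector of $\A$,
$(S,T)$ is a cut, and arcs are those of $D(\A)$. An arc from $T$ to $S$ is
called a \emph{back arc}. The first lemma applies the usual proof of
$\lambda\ge n$ to a subset of the rows.

\begin{lemma}\label{lem:avg}
Let $U\neq\emptyset$ and $W$ be disjoint sets of nodes such that every arc
ending in $U$ starts in $U\cup W$.
\begin{enumerate}
\item[(a)] If $W=\emptyset$, then $y(U)\ge0$.
\item[(b)] If $U\subseteq S$ and $\emptyset\ne W\subseteq T$, then
$y(U)/|U|>-y(W)/(\lambda-|W|)$.
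\item[(c)] If, in the setting of (b), $\beta\ge0$ and $y_j\le\beta$ for all
$j\in W$, then $y(U)>-(\lambda-|U|)\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar w$ be the mean of $\w$ on $U$, and let
\[
r=\sum_{j\notin U\cup W}w_j=\lambda-|U|\bar w-|W|-y(W).
\]
For $i\in U$ we have $a_{ij}\ge1$ if $j\notin U\cup W$, and $a_{ij}w_j>w_i$ if
$j\in W$. So
\[
\lambda\ge\sum_{j\in U}\frac{a_{ij}w_j}{w_i}+|W|+\frac r{w_i},
\]
strictly in case (b). Average over $i\in U$. Using $t+1/t\ge2$ on reciprocal
pairs, and the convexity of $1/t$, we get $\lambda\ge|U|+|W|+r/\bar w$. This
rearranges to $(\lambda-|W|)(\bar w-1)\ge-y(W)$, again strictly in case (b).
Thus (a) and (b) hold. Part (c) follows from (b), because
\[
(\lambda-|U|)(\lambda-|W|)-|U||W|=\lambda(\lambda-|U|-|W|)\ge0.\qedhere
\]
\end{proof}

An oriented graph satisfies the \emph{leaf condition} if, whenever a node has
two or more outgoing arcs, all of these arcs end in leaves.

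\begin{lemma}\label{lem:back}
If $D(\A)$ satisfies the leaf condition, then there is no back arc.
\end{lemma}

\begin{proof}
Suppose first that $k\to p$ is a back arc and that $L=\{l:k\to l\}$ has at
least two elements. Each $l\in L$ is a leaf, so $\lambda y_l=f_{lk}<0$ and
\begin{equation}\label{eq:leaf}
a_{lk}w_k-w_l=(\lambda-1)y_l+y_k .
\end{equation}
Let $q$ minimize $y$ on $L$. Since $p\in L\cap S$ has no outgoing arc,
\eqref{eq:order} forces $q\in S$. Hence \eqref{eq:leaf} is positive for $l=q$,
and therefore for all $l\in L$. It follows that $0<-y_q<y_k/(\lambda-1)$ and
$f_{kl}<y_k-y_l\le y_k-y_q$ for $l\in L$. This gives the contradiction
\[
\lambda y_k\le\sum_{l\in L}f_{kl}<|L|\frac{\lambda y_k}{\lambda-1}
\le\lambda y_k .
\]

So every back arc $k\to p$ is the only arc leaving $k$. By \eqref{eq:eig} and
\eqref{eq:f}, $\max(0,\lambda y_k)\le f_{kp}<y_k-y_p$. Hence
\begin{equation}\label{eq:single}
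y_p<y_k<-\frac{y_p}{\lambda-1},\qquad\text{and in particular } y_p<0.
\end{equation}
Suppose that back arcs exist. Choose one, $k\to p$, with $y_p$ minimal, and put
$\beta=-y_p/(\lambda-1)$. Let $U$ consist of $p$ and the nodes from which $p$
can be reached by a directed path inside $S$. Let $W$ be the set of nodes of
$T$ with an arc into $U$. Then $k\in W$, every arc ending in $U$ starts in
$U\cup W$, and $y_j<\beta$ on $W$ by \eqref{eq:single}.

Let $i\in U\setminus\{p\}$. It has an outgoing arc inside $S$. If also
$i\to k$, then $k$ would be a leaf with two neighbours, $i$ and $p$. So
\eqref{eq:order} applies and gives $y_i<y_k<\beta$. Consequently
\[
y(U)\le y_p+(|U|-1)\beta=-(\lambda-|U|)\beta,
\]
contrary to Lemma \ref{lem:avg}(c).
\end{proof}

\begin{lemma}\label{lem:conn}
If there is no directed cycle and no back arc, then $D(\A)$ is connected.
Moreover, it has an arc $v\to r$ such that no arc enters $v$ and no arc
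leaves $r$.
\end{lemma}

\begin{proof}
Take any $i\in S$ and $j\in T$. Following arcs backwards from $i$, we stay in
$S$ and reach a node $v$ that no arc enters. Following arcs forwards from $j$,
we stay in $T$ and reach a node $r$ that no arc leaves. By \eqref{eq:eig},
$y_v\ge0\ge y_r$, so $v\to r$ by \eqref{eq:order}. Thus $i$ and $j$ lie in the
same component. As they were arbitrary, $D(\A)$ is connected.
\end{proof}

We turn to the patterns that allow inefficiency. For triangles and paths with
three edges, the phenomenon is known \cite{FF,FP,FJblock}. We need it for
three specific orientations and every $n$. The proof uses the diagonal scaling
familiar from max-algebraic asymptotics of Perron vectors \cite{ABG}.

\begin{lemma}\label{lem:three}
If $D$ violates the leaf condition, then some $D$-perturbed PCM has an
inefficient eigenvector.
\end{lemma}

\begin{proof}
Some node has two out-neighbours, one of which has a further neighbour. After
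relabelling, $D$ contains the arcs $2\to1$, $2\to3$, and one of
(a) $3\to4$, (b) $4\to1$, (c) $1\to3$. For $t>1$, choose entries and exponents
as follows, with all other comparisons equal to $1$ and $h_i=1$ for $i\ge4$:
\[
\begin{array}{c|lll|c}
&\multicolumn{3}{c|}{\text{entries}}&(h_1,h_2,h_3)\\\hline
\text{(a)}&a_{21}=2&a_{23}=t^2&a_{34}=t&(1,0,1)\\
\text{(b)}&a_{21}=t^{3/2}&a_{23}=t^3&a_{41}=2&(2,0,2)\\
\text{(c)}&a_{21}=2&a_{23}=t^3&a_{13}=t^{3/2}&(1,0,2)
\end{array}
\]
The vector $(t^{h_i}w_i)$, normalized to sum $1$, is the Perron vector of
$[a_{ij}t^{h_i-h_j-1}]$. As $t\to\infty$, this matrix tends to a nonnegative
matrix $M$ with $M_{23}=M_{34}=M_{42}=1$, whose spectral radius $\mu$ is
therefore at least $1$. Along a sequence $t\to\infty$, the Perron vectors tend
to a nonzero $\mathbf u\ge0$ with $M\mathbf u=\mu\mathbf u$. These equations
read $\mu u_2=u_3$, $\mu u_i=u_2$ for $i\ge4$, and
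\[
\begin{array}{lll}
\text{(a)}&\mu u_1=u_2/2,&\mu u_3=u_4;\\
\text{(b)}&\mu u_1=u_4/2+\sum_{i\ge5}u_i,&\mu u_3=\sum_{i\ge4}u_i;\\
\text{(c)}&\mu u_1=u_2/2,&\mu u_3=\sum_{i\ge4}u_i.
\end{array}
\]
Every coordinate is a positive multiple of $u_2$, so $\mathbf u>0$. In case
(a), $\mu=1$. The limits of $a_{1j}w_j/w_1$ for $j=2$, $j=3$ and $j\ge4$ are
therefore
\[
\text{(a) }\ \infty,\ 2,\ 2;\qquad
\text{(b) }\ \infty,\ \tfrac{n-3}{n-7/2},\ \infty;\qquad
\text{(c) }\ \infty,\ \infty,\ 2 .
\]
All exceed $1$, so $(\{1\},V\setminus\{1\})$ is a cut for some $t$.
\end{proof}

Call $D$ \emph{exceptional} if it is a tree on all $n$ nodes, it is not a star,
and all its arcs point towards a node that is adjacent to a leaf. The cycle
case of the next lemma is essentially Boz\'oki's example \cite{Boz}; see also
\cite[Section 5]{FJperron}.

\begin{lemma}\label{lem:near}
If $D$ has a directed cycle of length less than $n$, or is exceptional, then
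there are $D$-perturbed PCMs with an inefficient eigenvector and with
$\lambda$ arbitrarily close to $n$.
\end{lemma}

\begin{proof}
In the first case, put $a_{ij}=q>1$ on the arcs of the cycle, perturb nothing
else, and let $T$ be the node set of the cycle. By symmetry and uniqueness,
$\w$ is constant on $T$. By \eqref{eq:eig}, $\lambda y_i=(q+1/q-2)w_i>0$ on
$T$, and $y_i=0$ elsewhere. So $(V\setminus T,T)$ is a cut, and
$\lambda\to n$ as $q\to1$.

In the second case, let the arcs point towards $c$, and let $v$ be a leaf
adjacent to $c$. Root the tree at $v$. For $-1/2\le\eta\le0$ and $0\le\xi<1$,
put
\[
\lambda=\frac{n-\xi}{1-\xi},\qquad z_c=\eta+\lambda\xi,
\]
so that \eqref{eq:b2} holds with $m=n$. Since $g<g/(1-g)<0$ for $g<0$,
induction gives $n_k\eta\le g_k\le\eta$. The first inequality is strict if
$\eta<0$ and $k$ has a child. In particular, $1+z_c-g_k\ge1$, and
\[
\Psi(\eta,\xi)=\eta+\sum_{k\in C(c)}\frac{g_k}{1+z_c-g_k}-(\lambda+\xi-1)z_c
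\]
is continuous. Clearly $\Psi(0,\xi)<0$ for $\xi>0$. The numbers $n_k$,
$k\in C(c)$, sum to $n-2$, and one of them exceeds $1$ because the tree is not
a star. So for $\eta=-1/2$,
\[
\Psi(\eta,0)\ge\sum_{k\in C(c)}(g_k-n_k\eta)>0 .
\]
Hence, for every small $\xi>0$, there is $\eta\in(-1/2,0)$ with
$\Psi(\eta,\xi)=0$, which is \eqref{eq:b1}. All $g_k$ are then negative, and
\eqref{eq:b1} gives $z_c<0$, while $z_c>\eta>-1$. The matrix of Lemma
\ref{lem:build} has $a_{vc}>1$ and all $a_{kp}>1$, so it is $D$-perturbed.
Finally, $\lambda\to n$ as $\xi\to0$.
\end{proof}

We can now give the classification.

\begin{theorem}\label{thm:main}
Let $D$ be an oriented graph on $n\ge4$ nodes. The principal right eigenvector
of every $D$-perturbed PCM is efficient if and only if
\begin{enumerate}
\item[(i)] $D$ has no directed cycle of length less than $n$,
\item[(ii)] $D$ satisfies the leaf condition, and
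\item[(iii)] $D$ is not exceptional.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Lemmas \ref{lem:three} and \ref{lem:near}. Conversely,
assume (i)--(iii), and suppose that the eigenvector of a $D$-perturbed $\A$
has a cut. By Remark \ref{rem:open}, we may take $D(\A)=D$. By Lemma
\ref{lem:back} there is no back arc, and hence no directed cycle through all
nodes. By (i), there is no directed cycle at all. So $D$ is connected and has
an arc $v\to r$ as in Lemma \ref{lem:conn}. We show that $D$ is a star.

If $v$ has two or more outgoing arcs, then all its neighbours are leaves, and
$D$ is a star. Otherwise $v$ is a leaf. Let $R$ be the set of nodes from which
$r$ is reachable, including $r$. Suppose that $i\in R\setminus\{r\}$ has two
outgoing arcs. Its successor on a directed path to $r$ is a leaf, so this
successor is $r$ itself. Then $r$ is a leaf and $i=v$, a contradiction. Thus
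every node of $R\setminus\{r\}$ has exactly one outgoing arc, which ends in
$R$. No arc leaves or enters $R$, so $R=V$, and $D$ is a tree directed towards
$r$. Since $r$ is adjacent to the leaf $v$, (iii) shows that $D$ is a star.

Deleting the centre of the star leaves a consistent submatrix of $\A$. By
Theorem \ref{thm:FJ} the eigenvector is efficient, a contradiction.
\end{proof}

\begin{corollary}\label{cor:star}
Let $H$ be a graph on $n\ge4$ nodes. The principal right eigenvector of every
$H$-perturbed PCM is efficient if and only if $H$ is a star forest.
\end{corollary}

\begin{proof}
A PCM is $H$-perturbed exactly if it is $D$-perturbed for some orientation $D$
of $H$. Every orientation of a star forest satisfies (i)--(iii). Any other
graph contains a triangle or a path with three edges, and so has an
orientation that violates (ii).
\end{proof}

Prescribing directions gives many more efficient classes. For instance, the
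entries $(1,2),(2,3),\dots,(n-1,n),(n,1)$ of a consistent PCM may all be
increased, by unrelated factors. Likewise, one may increase at most one entry
in each row, provided that the positions form a disconnected forest.

\section{Efficiency and the level of inconsistency}

Let $v$ be a node of a forest $H$, and root its component at $v$. For $\eta>0$,
define $g_k\in(0,\infty]$ by \eqref{eq:g}, with the convention that
$g/(1-g)=\infty$ for $g\ge1$. Let $\lambda>1$ and $j\in C(v)$. Put
$z_j=\infty$ if $g_k=\infty$ for some $k\in C(j)$. Otherwise let $z_j$ be the
solution of
\begin{equation}\label{eq:z}
(\lambda-1)z_j=\eta+\sum_{k\in C(j)}\frac{g_k}{1+z_j-g_k}
\end{equation}
for which all denominators are positive. It exists, is unique and is positive,
since on this range the right-hand side is positive and either decreases from
$+\infty$ or is constant. Define
\[
Z_v(\lambda,\eta)=\sum_{j\in C(v)}z_j .
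\]

\begin{lemma}\label{lem:Z}
The function $Z_v$ is continuous with values in $[0,\infty]$, and tends to $0$
as $\eta\to0$, uniformly for $\lambda\ge n$. If $Z_v(\lambda,\eta)\le\eta$ and
$0<c\le1$, then $Z_v(\lambda,c\eta)\le c\eta$.
\end{lemma}

\begin{proof}
Each $g_k$ is a continuous function of $\eta$ with values in $(0,\infty]$, and
tends to $0$ with $\eta$. Where the $g_k$, $k\in C(j)$, are finite, $z_j$ is
continuous by strict monotonicity in \eqref{eq:z}. Continuity at the other
points follows from $z_j>g_k-1$. Since $z_j>0$, we have
\begin{equation}\label{eq:zbound}
(\lambda-1)z_j\le\eta+\sum_{k\in C(j)}\frac{g_k}{1-g_k},
\end{equation}
which gives the limit.

Let $Z_v(\lambda,\eta)\le\eta$, and write $g_k,z_j$ for the values at $\eta$.
By induction, $g_k(c\eta)\le cg_k$. As $z_j\le\eta\le g_k$, we get
$1+cz_j-g_k(c\eta)\ge1+z_j-g_k>0$ for $k\in C(j)$. So, with parameter $c\eta$,
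the right-hand side of \eqref{eq:z} at the point $cz_j$ is at most
$(\lambda-1)cz_j$. The solution is therefore at most $cz_j$.
\end{proof}

\begin{theorem}\label{thm:level}
Let $H$ be a graph on $n\ge4$ nodes.
\begin{enumerate}
\item[(a)] If $H$ contains a cycle, or is connected and not a star, then there
are $H$-perturbed PCMs with an inefficient eigenvector and with $\lambda$
arbitrarily close to $n$.
\item[(b)] Let $H$ be a disconnected forest and $\lambda>n$. For a node $v$
whose component has $m$ nodes, put $\eta_v=\lambda(\lambda-n)/(n-m)$. There is
an $H$-perturbed PCM with Perron eigenvalue $\lambda$ and an inefficient
eigenvector if and only if
\[
Z_v(\lambda,\eta_v)>\eta_v\qquad\text{for some node }v.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Either $H$ has a cycle of length less than $n$, or it has a spanning tree
that is not a star, namely $H$ itself or a Hamiltonian path. Orient the cycle
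cyclically, or the tree towards the neighbour of a leaf, and apply Lemma
\ref{lem:near}.

(b) Suppose that $Z_v(\lambda,\eta_v)>\eta_v$. Let
$\xi_0=(\lambda-n)/(\lambda-1)<1$, and put $\eta(\xi)=\eta_v(1-\xi/\xi_0)$ for
$0\le\xi<\xi_0$. This choice satisfies the second equation of \eqref{eq:b2}.
By Lemma \ref{lem:Z}, the function
\[
Z_v(\lambda+\xi,\eta(\xi))-\eta(\xi)-\lambda\xi
\]
is continuous with values in $(-\infty,\infty]$, is positive at $0$, and tends
to $-\lambda\xi_0$ as $\xi\to\xi_0$. It therefore has a zero in $(0,\xi_0)$,
and there Lemma \ref{lem:build} gives the required matrix.

Conversely, assume $Z_v(\lambda,\eta_v)\le\eta_v$ for all $v$. Suppose that an
$H$-perturbed $\A$ has Perron eigenvalue $\lambda$ and that its eigenvector
has a cut $(S,T)$. Arcs below are those of $D(\A)$, which is a disconnected
oriented forest. By Lemma \ref{lem:conn}, there is a back arc.

\smallskip\noindent\emph{Step 1: an extremal part of the forest.}
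Consider the spanning subgraph of $D(\A)$ formed by the arcs that end in $S$,
and call its components \emph{blocks}. Contracting each block of $D(\A)$ to a
node gives an oriented forest. We can therefore choose a block $Q$ that
contains a back arc and from which no other such block is reachable in the
contracted forest. Put $U=Q\cap S$ and $W=Q\cap T$. Every arc ending in $U$
starts in $U\cup W$, every arc from $W$ to $S$ ends in $U$, and each node of
$W$ is the start of a back arc.

Let $R\supseteq W$ be the set of nodes reachable from $W$ by directed paths
inside $T$. The arcs of these paths survive the contraction. So such a path of
positive length cannot end at the start of a back arc, either in $Q$ or in
another block. Consequently,
\begin{equation}\label{eq:R}
\begin{array}{l}
\text{arcs starting in $W$ end in $U\cup(R\setminus W)$, and}\\
\text{arcs starting in $R\setminus W$ end in $R\setminus W$.}
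\end{array}
\end{equation}
The set $U\cup R$ is connected by arcs none of which goes from $S$ to $T$. An
arc from $U$ to $R$ would thus close a cycle in $H$. By \eqref{eq:order},
\begin{equation}\label{eq:UR}
w_i<w_j\qquad(i\in U,\ j\in R).
\end{equation}

\smallskip\noindent\emph{Step 2: $\omega:=\max_{i\in U}w_i$ is less than $1$.}
Otherwise $y>0$ on $R$ by \eqref{eq:UR}, so by \eqref{eq:eig} every node of $R$
has an outgoing arc. There are no directed cycles, so \eqref{eq:R} forces
$R=W$, and all arcs starting in $W$ end in $U$. Let $e$ maximize $y$ on $W$,
and put $\beta=y_e>0$. Then
\[
\lambda\beta\le\sum_{i\in U}f_{ei}<|U|\beta-y(U),
\]
contrary to Lemma \ref{lem:avg}(c).

\smallskip\noindent\emph{Step 3: a change of normalization.}
Let $K$ be the component of $H$ containing $Q$. Put $m=|K|$ and
$b=y(T\cap K)/(\lambda-|T\cap K|)$. Lemma \ref{lem:avg}(b) for the pair
$(S\cap K,T\cap K)$ gives $y(K)\ge(\lambda-m)b$. Lemma \ref{lem:avg}(a) for
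$V\setminus K$ gives $y(K)\le y(V)=\lambda-n$. Lemma \ref{lem:avg}(b) for the
pair $(U,T\cap K)$ now yields
\[
\omega\ge1-b\ge\frac{n-m}{\lambda-m}.
\]
Hence $\eta:=\lambda/\omega-\lambda$ satisfies $0<\eta\le\eta_v$ for $v\in K$.
By Lemma \ref{lem:Z},
\begin{equation}\label{eq:sub}
Z_v(\lambda,\eta)\le\eta\qquad(v\in K).
\end{equation}
From now on, replace $\w$ by $\w/\omega$, and redefine $y$ and $f$ accordingly.
Then \eqref{eq:eig} holds with this $\eta$, and \eqref{eq:f} remains valid.
Moreover, $y\le0$ on $U$ and $y>0$ on $R$.

\smallskip\noindent\emph{Step 4: an upper bound on $W$.}
For $j\in W$, let $d_j$ be the number of arcs from $j$ to $U$, and put
$E_j=\sum_{i\in U:\,j\to i}|y_i|$. Fix a back arc $j\to i$ in $Q$. Root $K$ at
$i$, and let $g_k,z_j$ be the quantities defining $Z_i(\lambda,\eta)$. By
\eqref{eq:sub} they are finite, $0<z_j\le\eta\le g_k$, and $g_k<1$ at depth at
least $3$. We prove that
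\begin{equation}\label{eq:W}
y_j\le z_j+\frac{E_j}{\lambda-d_j}.
\end{equation}

Let $p\to k$ be an arc on a directed path inside $T$ starting at $j$. Such a
path leads away from the root, so $k\in C(p)$; also $k\in R\setminus W$. We
claim that
\begin{gather}
f_{kp}\ge\lambda y_k-g_k,\label{eq:c1}\\
f_{pk}\le\frac{g_k}{c-g_k}\quad\text{whenever $c\le w_p$ and $0<c-g_k\le1$.}
\label{eq:c2}
\end{gather}
First, \eqref{eq:c1} implies \eqref{eq:c2}. Indeed, as $y_k>0$, it gives
$-f_{kp}\le g_k$ and
\[
a_{kp}w_p=w_p+f_{kp}\ge c-g_k+\lambda y_k\ge(c-g_k)w_k,
\]
while reciprocity gives $f_{pk}=-f_{kp}w_k/(a_{kp}w_p)$. Next, \eqref{eq:c1}
follows by induction towards the root. By \eqref{eq:R}, every arc $k\to l$
continues the path inside $T$. Since $w_k>1$, we may apply \eqref{eq:c2} to it
with $c=1$. Then \eqref{eq:eig} gives
\[
\lambda y_k\le\eta+f_{kp}+\sum_{l\in C(k)}\frac{g_l}{1-g_l}=f_{kp}+g_k ,
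\]
which proves the claim.

Inequality \eqref{eq:W} is trivial if $y_j\le z_j$. Otherwise \eqref{eq:c2}
applies with $c=1+z_j$ to the arcs from $j$ into $T$. Put
\[
I=\eta+\sum_{k\in T:\,j\to k}\frac{g_k}{1+z_j-g_k}.
\]
Using \eqref{eq:f} for the arcs from $j$ into $U$, we get
$\lambda y_j\le I+d_jy_j+E_j$. The $d_j-1$ out-neighbours of $j$ in
$U\setminus\{i\}$ are also children of $j$. Each such child $k$ contributes at
least $g_k\ge z_j$ to the sum in \eqref{eq:z}. Hence
$(\lambda-1)z_j\ge I+(d_j-1)z_j$. The last two inequalities give \eqref{eq:W}.

For fixed $i\in U$, summing \eqref{eq:W} and using \eqref{eq:sub} yields
\begin{equation}\label{eq:Wsum}
\sum_{j\in W:\,j\to i}y_j\le\eta+\sum_{j\in W:\,j\to i}\frac{E_j}{\lambda-d_j}.
\end{equation}

\smallskip\noindent\emph{Step 5: summation over $U$.}
An arc $l\to i$ inside $U$ satisfies $f_{il}+f_{li}\ge-|y_i|$. Indeed, if
$a_{il}w_l\ge w_i$, then $f_{il}\ge y_i-y_l\ge y_i$ and $f_{li}>0$. Otherwise
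$f_{li}=-f_{il}w_i/(a_{il}w_l)\ge-f_{il}$. A back arc $j\to i$ with $i\in U$
satisfies $f_{ij}>-|y_i|-y_j$, and there is at least one such arc. All other
terms $f_{ij}$ with $i\in U$ are nonnegative. Sum \eqref{eq:eig} over $U$ and
apply \eqref{eq:Wsum}. The terms $\eta$ cancel, and we obtain
\begin{align*}
\lambda\sum_{i\in U}|y_i|
&<\sum_{l\to i\text{ inside }U}|y_i|
+\sum_{j\in W}\Big(E_j+\frac{d_jE_j}{\lambda-d_j}\Big)\\
&=\sum_{i\in U}|y_i|\sum_{j:\,j\to i}\kappa_j ,
\end{align*}
where $\kappa_j=1$ for $j\in U$ and $\kappa_j=\lambda/(\lambda-d_j)$ for
$j\in W$. Adjacent nodes of the forest $H$ satisfy
$\deg i+\deg j\le n\le\lambda$. Thus $\kappa_j\le\lambda/\deg i$ whenever
$j\to i$, and each inner sum is at most $\lambda$. This contradicts the strict
inequality.
\end{proof}

The criterion gives a simple bound that depends only on the sizes of the
components.

\begin{corollary}\label{cor:gap}
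Let $H$ be a forest whose components have at most $m$ nodes, where $m<n$. The
eigenvector of an $H$-perturbed PCM is efficient whenever
\[
\lambda\le n+2\Big(\frac1m-\frac1n\Big)^2 .
\]
\end{corollary}

\begin{proof}
The case $\lambda=n$ is trivial. The bound decreases with $m$, and $Z_v=0$ for
an isolated node. So it suffices to show $Z_v(\lambda,\eta)\le\eta$, where
$\eta=\eta_v$ and the component of $v$ has exactly $m\ge2$ nodes. Since
$\lambda<n+1<n^2/(n-1)$, we have $\eta\le2(n-m)/((n-1)m^2)$, and so
\[
\theta:=1-\eta\binom m2\ge\frac{m-1}{n-1}>0 .
\]
Extend \eqref{eq:g} to the children of $v$. For $k\neq v$ we have
\[
g_k\le\frac{n_k\eta}{1-\eta\binom{n_k}2},\qquad
\frac{g_k}{1-g_k}\le\frac{n_k\eta}{1-\eta\binom{n_k+1}2}.
\]
Indeed, the first inequality implies the second. The second, applied to the
children $l$ of $k$, implies the first, because $n_l+1\le n_k$. Now
\eqref{eq:zbound} gives $(\lambda-1)z_j\le g_j\le n_j\eta/\theta$. Hence
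$Z_v\le(m-1)\eta/((\lambda-1)\theta)\le\eta$.
\end{proof}

A graph with three edges is a star forest or, apart from isolated nodes, a
triangle or a path. Corollary \ref{cor:star} and Theorem \ref{thm:level}(a)
cover all these cases except the path with $n\ge5$. There the threshold is a
root of a cubic polynomial.

\begin{corollary}\label{cor:path}
Let $\lambda>n\ge5$, and let the edges of $H$ form a path of length three.
There is an $H$-perturbed PCM with Perron eigenvalue $\lambda$ and an
inefficient eigenvector if and only if
\[
\lambda(\lambda-n)(2\lambda-5)>(n-4)(\lambda-4).
\]
\end{corollary}

\begin{proof}
Put $\eta=\lambda(\lambda-n)/(n-4)$. Let $v$ be an end of the path, and let
$g=\eta+\eta/(1-\eta)$. Then $Z_v\le\eta$ holds exactly if $g<1+\eta$ and
$(\lambda-2)\eta\ge g/(1+\eta-g)$. These conditions say that $\eta<1/2$ and
$(\lambda-2)(1-2\eta)\ge2-\eta$, that is,
$\eta\le(\lambda-4)/(2\lambda-5)$. In this range, \eqref{eq:zbound} gives
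$Z_v\le4\eta/(\lambda-1)\le\eta$ for the two inner nodes as well. Apply Theorem
\ref{thm:level}(b).
\end{proof}

\section{A numerical example}

\begin{example}
Let $H$ consist of the edges $12$, $23$, $34$ and the isolated node $5$. Up to
diagonal similarity, the $H$-perturbed PCMs are
\[
\A(a,b,c)=\begin{pmatrix}
1&a&1&1&1\\ 1/a&1&b&1&1\\ 1&1/b&1&c&1\\ 1&1&1/c&1&1\\ 1&1&1&1&1
\end{pmatrix}.
\]
The matrix of Example \ref{ex:1} is $\A(1/2,6,3)$. Its pattern
$1\leftarrow2\to3\to4$ violates the leaf condition at node $2$. Reversing the
first perturbation gives $\A(2,6,3)$, with pattern $1\to2\to3\to4$. By Theorem
\ref{thm:main} its eigenvector is efficient, as is that of every $\A(a,b,c)$
with $a,b,c\ge1$.

For unrestricted $a,b,c>0$, let $\lambda^*\approx5.0406$ be the unique root
greater than $5$ of $\lambda(\lambda-5)(2\lambda-5)=\lambda-4$. By Corollary
\ref{cor:path}, the eigenvector is efficient if $\lambda\le\lambda^*$. Every
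$\lambda>\lambda^*$ is the Perron eigenvalue of some $\A(a,b,c)$ whose
eigenvector is inefficient.
\end{example}

\section{Conclusions and open questions}

The sets of perturbed positions fall into three classes. A star forest
guarantees efficiency at every level of inconsistency. Any other disconnected
forest guarantees it up to a positive, finite level, which Theorem
\ref{thm:level} determines. Every remaining graph allows inefficiency at
arbitrarily small inconsistency. When directions are prescribed, Theorem
\ref{thm:main} lists all patterns that guarantee efficiency.

These are characterizations of patterns. An individual matrix whose pattern
gives no guarantee may still have an efficient eigenvector, as the conditions
in \cite{FP,FJblock,FJhull} show. The problem posed in \cite{AB}, to
characterize the individual matrices, is therefore not settled here. It would
also be of interest to find the analogue of Theorem \ref{thm:level} for
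oriented graphs, and to classify the patterns for other weighting methods.

\begin{thebibliography}{99}

\bibitem{AB} K. \'Abele-Nagy and S. Boz\'oki. Efficiency analysis of simple
perturbed pairwise comparison matrices. \emph{Fundamenta Informaticae},
144:279--289, 2016.

\bibitem{ABR} K. \'Abele-Nagy, S. Boz\'oki and \"O. Reb\'ak. Efficiency
analysis of double perturbed pairwise comparison matrices. \emph{Journal of the
Operational Research Society}, 69:707--713, 2018.

\bibitem{ABG} M. Akian, R. Bapat and S. Gaubert. Asymptotics of the Perron
eigenvalue and eigenvector using max-algebra. \emph{Comptes Rendus de
l'Acad\'emie des Sciences, S\'erie I}, 327:927--932, 1998.

\bibitem{BCC} R. Blanquero, E. Carrizosa and E. Conde. Inferring efficient
weights from pairwise comparison matrices. \emph{Mathematical Methods of
Operations Research}, 64:271--284, 2006.

\bibitem{Boz} S. Boz\'oki. Inefficient weights from pairwise comparison
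matrices with arbitrarily small inconsistency. \emph{Optimization},
63:1893--1901, 2014.

\bibitem{BC} S. Boz\'oki and L. Csat\'o. Theoretical properties of the
eigenvector method. arXiv:2603.24274, 2026.

\bibitem{Fer} R. Fernandes. Condensation of the digraph associated with a
reciprocal matrix and a vector. arXiv:2607.10279, 2026.

\bibitem{FF} R. Fernandes and S. Furtado. Efficiency of the principal
eigenvector of some triple perturbed consistent matrices. \emph{European
Journal of Operational Research}, 298:1007--1015, 2022.

\bibitem{FP} R. Fernandes and S. Palheira. Triple perturbed consistent matrix
and the efficiency of its principal right eigenvector. \emph{International
Journal of Approximate Reasoning}, 170:109204, 2024.

\bibitem{FJperron} S. Furtado and C. R. Johnson. Efficiency analysis for the
Perron vector of a reciprocal matrix. \emph{Applied Mathematics and
Computation}, 480:128913, 2024. Numbering as in arXiv:2404.13713.

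\bibitem{FJblock} S. Furtado and C. R. Johnson. Efficient vectors for block
perturbed consistent matrices. \emph{SIAM Journal on Matrix Analysis and
Applications}, 45:601--618, 2024.

\bibitem{FJhull} S. Furtado and C. R. Johnson. Efficiency of the convex hull of
the columns of certain triple perturbed consistent matrices.
arXiv:2407.06878, 2024.

\bibitem{Saaty} T. L. Saaty. A scaling method for priorities in hierarchical
structures. \emph{Journal of Mathematical Psychology}, 15:234--281, 1977.

\end{thebibliography}
\end{document}
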